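\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=28mm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\avg}{avg}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\Lor}{\mathbb{L}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\COP}{\mathcal{COP}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\fT}{\mathfrak{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathrm{F}}

\title{Approximation hierarchies of quadratic size for copositive cones over symmetric cones of bounded rank and the cost of symmetry}
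\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
We study semidefinite inner approximations of the cone of quadratic forms that are copositive (COP) over a symmetric cone of dimension $n$ and rank $\rho$.
The error $\eps$ is measured relative to the largest absolute value of a form on the trace-one base.
First, we show that every such COP cone has an approximation described by $\exp((2\rho/\eps)^{O(1)})\,n$ semidefinite constraints of order at most $n+1$.
For fixed rank, the total size is thus $O(n^2)$ at every fixed accuracy.
The construction uses a random choice; an explicit version has size $O(n^3)$.
It follows from a relaxation theorem for systems of $k$ quadratic inequalities on the unit ball.
For products of half-lines and second-order cones, the size at fixed accuracy can also be made polynomial in the number of factors.
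Second, we show that breaking symmetry is necessary.
If the cone has two second-order factors of dimension at least $\nu$, every description that is equivariant under their rotations has size at least $(\nu/(3d))^d$ for small $\eps$ and $\nu\ge7$, where $d$ is of order $\eps^{-1/4}$.
Hence, the linear-size inner hierarchy of Nishijima and Nakata for one second-order cone has no equivariant counterpart for two, even if any fixed polynomial size is allowed.
\end{abstract}

\section{Introduction}\label{sec:intro}
A quadratic form is copositive (COP) over a cone $\K$ if it is nonnegative on $\K$.
The cone $\COP(\K)$ of these forms and its dual turn many nonconvex quadratic problems into conic linear ones~\cite{Burer2009}.
We consider symmetric cones $\K$, which include nonnegative orthants, second-order cones, semidefinite cones, and their direct products.
Once the rank of $\K$ is at least five, $\COP(\K)$ has no exact semidefinite description~\cite{BKT,Nishijima2026}.
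The question is then how large an approximate description has to be.

For a nonnegative orthant, classical approximation hierarchies are due to Parrilo~\cite{Parrilo2000}, de Klerk and Pasechnik~\cite{dP2002}, and Y{\i}ld{\i}r{\i}m~\cite{Yildirim2012}.
Nishijima and Nakata~\cite{NN2024} extended all three to symmetric cones and compared them with the hierarchies of Zuluaga et al.~\cite{ZVP2006} and Lasserre~\cite{Lasserre2014}.
Their comparison separates two behaviors.
In the hierarchies based on sums of squares (SOS) or moments, the size is a power of the dimension whose exponent grows with the level.
In the hierarchies based on Jordan frames, called the dP- and Y{\i}ld{\i}r{\i}m-type, the level interacts only with the rank, and the size is linear in the dimension.
The difference matters because a second-order cone has rank two in every dimension.
However, the frame-based hierarchies are semi-infinite, and they were reduced to finitely many semidefinite constraints only for the product of an orthant and \emph{one} second-order cone.
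This restriction is pointed out in \cite[Sect.~7]{NN2024}.

The reduction relies on the S-lemma, which fails for several quadratic constraints.
For two second-order cones, Hildebrand~\cite{Hildebrand2011} described the copositive \emph{bilinear} forms exactly, and Burer and Anstreicher~\cite{BA2026} applied this cone to relaxations of the two-trust-region subproblem.
Problems with a fixed number of quadratic constraints can be solved in polynomial time by algebraic methods~\cite{Barvinok1993,Bienstock2016,GP2005}.
These methods treat one objective function at a time and do not give a semidefinite description of a cone.

The purpose of this paper is to decide whether the accuracy can be removed from the exponent of the dimension for all symmetric cones of bounded rank.
First, we show that it can.
For every symmetric cone of dimension $n$ and rank $\rho$, we give an inner approximation of relative accuracy $\eps$ and size $\exp((2\rho/\eps)^{O(1)})\,n^2$ (Theorem~\ref{thm:main}).
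We call the resulting hierarchy the sketch-type hierarchy.
It uses a random choice, which can be avoided at the price of another factor $n$.
To our knowledge, no bound with an exponent independent of $\eps$ was known, even for the product of two second-order cones.
The underlying result (Theorem~\ref{thm:qcqp}) is a relaxation of any system of $k$ quadratic inequalities on the unit ball, independent of the objective, with an additive error in both the objective and the constraints.
A variant for products of many factors of bounded rank has size polynomial in the number of factors at fixed accuracy (Theorem~\ref{thm:many}).

The construction branches on the values of a few linear forms, in the manner of disjunctive programming~\cite{BCC1993,SBL2010}.
The analysis uses the variance decrement argument of Barak et al.~\cite{BRS2011}.
In that argument, the branching directions adapt to the relaxed solution.
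An algorithm can generate them on demand~\cite{GS2012}, but a fixed description must provide all possible choices, which costs a power of $n$ in every round.
We instead take all directions from a single sketch~\cite{AMS1999} whose length does not depend on $n$.
Such branching need not make any individual conditional covariance small.
The main step is to show that the covariances become small after we pool those on which the constraints and the objective take almost the same values.

Second, we show that the loss of symmetry caused by the sketch cannot be avoided.
With two large second-order factors, every description that is equivariant under their rotations has an exponent of order at least $\eps^{-1/4}$ (Theorem~\ref{thm:lower}).
This applies to the SOS hierarchies in \cite{NN2024,ZVP2006}.
Symmetry is known to increase the size of exact descriptions of certain polytopes~\cite{FSP2015,KPT2012}, and the use of hashing in \cite{KPT2012} is a precedent for our use of sketches.
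In contrast, SOS relaxations of constant degree are as strong as all polynomial-size relaxations for constraint satisfaction problems~\cite{LRS2015}.
For separable quantum states, the exponent must grow with the accuracy in every description~\cite{GHR2026}.

Sect.~\ref{sec:pre} fixes the definitions.
Sect.~\ref{sec:qcqp} constructs the relaxation of quadratic systems, and Sect.~\ref{sec:cop} applies it to COP cones.
Sect.~\ref{sec:lower} proves the lower bound.
Sect.~\ref{sec:compare} compares the hierarchies, and Sect.~\ref{sec:conclusion} lists the remaining questions.

\section{Preliminaries}\label{sec:pre}
\subsection{Notation}
We write $\Sym^n$ for the space of real symmetric matrices of order $n$, $\Sym^n_+$ for the positive semidefinite cone, and $\langle\cdot,\cdot\rangle$ for the trace inner product.
The symbol $|\cdot|$ denotes the Euclidean norm, while $\|\cdot\|$ and $\|\cdot\|_\F$ denote the spectral and Frobenius norms.
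The uniform average over a finite index set is $\avg$, expectation is $\E$, and $t_+=\max\{t,0\}$.
Constants in $O(\cdot)$ are absolute unless some parameters are declared fixed.

For $x\in\R^n$, let $\hat x=(1,x)$.
A polynomial $p$ of degree at most two is called a quadratic.
It has the form $p(x)=\hat x^\top P\hat x$ for a unique $P\in\Sym^{n+1}$.
We set $\|p\|=\|P\|$ and $p[Y]=\langle P,Y\rangle$ for $Y\in\Sym^{n+1}$.
A matrix $Y\in\Sym^{n+1}_+$ is \emph{normalized} if $Y_{00}=1$.
In that case, we write
\[
Y=\begin{pmatrix}1&\mu^\top\\ \mu&X\end{pmatrix},\qquad \Sigma=X-\mu\mu^\top\succeq0,
\]
and carry any index or prime on $Y$ over to $\mu$, $X$, and $\Sigma$.
We use the fact that the SOS polynomials of a given degree bound form a closed cone~\cite{Reznick1992}.

\subsection{Symmetric cones and approximations of copositive cones}\label{subsec:eja}
We refer to \cite{FK1994} for the following facts.
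Let $\V$ be a Euclidean Jordan algebra of dimension $n$ and rank $\rho$, with the inner product $\tr(x\circ y)$ and the cone of squares $\K$.
Each $x\in\V$ is a combination $\sum_{i=1}^\rho\lambda_ic_i$ of a Jordan frame.
Then $\tr x=\sum_i\lambda_i$ and $|x|^2=\sum_i\lambda_i^2$, and $x\in\K$ exactly when all $\lambda_i\ge0$.
Thus, the base $\Delta=\{x\in\K\mid\tr x=1\}$ lies in the unit ball.

The algebra is an orthogonal product of simple ideals.
A simple ideal of rank two has as its cone a second-order cone
$\Lor^\nu=\{(\tau,z)\in\R\times\R^{\nu-1}\mid\tau\ge|z|\}$, with $\tr(\tau,z)=2\tau$.
By the classification, a simple ideal of rank $\rho'\neq2$ has dimension at most $3\rho'^2$.

For a quadratic form $A$ on $\V$, let $A(\cdot,\cdot)$ be its symmetric bilinear form and let $\|A\|_\Delta=\max_{x\in\Delta}|A(x)|$.
We put $J(x)=(\tr x)^2$, which is given by the all-ones matrix when $\K$ is an orthant.

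\begin{definition}\label{def:approx}
Let $0<\eps\le1$.
A convex cone $\cK\subseteq\COP(\K)$ is an \emph{$\eps$-approximation} of $\COP(\K)$ if $A+\eps\|A\|_\Delta J\in\cK$ for every $A\in\COP(\K)$.
\end{definition}

For such a cone and any quadratic form $A$, applying the definition to $A-(\min_\Delta A)J$ gives
\[
0\le\min_\Delta A-\sup\{\lambda\mid A-\lambda J\in\cK\}\le\eps\Bigl(\max_\Delta A-\min_\Delta A\Bigr).
\]
This is the usual notion of accuracy in standard quadratic optimization~\cite{BdK2002}.

\begin{example}\label{ex:dP}
Level $r$ of the dP-type hierarchy \cite[Sect.~4.1]{NN2024} consists of the forms $A$ such that
$A(\sum_i\alpha_ic_i)\ge\sum_i\alpha_iA(c_i)$
for all Jordan frames and all $\alpha\in\mathbb{N}^\rho$ with $\sum_i\alpha_i=r+2$.
Adding $tJ$ to $A$ raises the difference of the two sides by $t(r+2)(r+1)$.
Since $c_i\in\Delta$, this level is a $1/(r+1)$-approximation.
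\end{example}

\begin{lemma}\label{lem:norm}
Every quadratic form $A$ on $\V$ satisfies $\|A\|\le3\rho\|A\|_\Delta$.
\end{lemma}
\begin{proof}
Split $x=\sum_i\lambda_ic_i$ into its positive and negative parts $x^+,x^-\in\K$.
The identity $A(x)=2A(x^+)+2A(x^-)-A(x^++x^-)$ gives
$|A(x)|\le3\|A\|_\Delta(\sum_i|\lambda_i|)^2\le3\rho\|A\|_\Delta|x|^2$.
\end{proof}

\subsection{Semidefinite lifts}
A \emph{lift} of a convex cone $\cK$ in a Euclidean space $W$ is a linear subspace $U\subseteq W\times\prod_i\Sym^{N_i}$ such that
\[
\cK=\{w\mid(w,Z)\in U\text{ for some }Z\succeq0\}.
\]
We regard $Z$ as a block diagonal matrix.
The $N_i$ are the orders of the \emph{blocks}, and $N=\sum_iN_i$ is the \emph{size}.
A linear inequality counts as a block of order one.
Linear images and preimages need no new blocks.
A finite sum or intersection of cones has a lift that uses the blocks of all its members.

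Let $R\subseteq\R^N$ be the sum of the ranges of all $Z\succeq0$ that occur in $U$.
Let $U^\circ$ be the subspace of the pairs $(w,Z)\in U$ for which the range of $Z$ lies in $R$.
The next lemma is the standard duality argument for lifts; see \cite{GPT2013}.

\begin{lemma}\label{lem:dual}
A vector $w^*$ belongs to the dual cone $\cK^*$ if and only if there is $P\in\prod_i\Sym_+^{N_i}$ with $\langle w^*,w\rangle=\langle P,Z\rangle$ for all $(w,Z)\in U^\circ$.
In particular, $\cK^*$ has a lift with the same blocks.
\end{lemma}
\begin{proof}
The condition is clearly sufficient.
Conversely, let $H$ be the cone of block diagonal $Z\succeq0$ with range in $R$.
By adding feasible pairs, we see that $U^\circ$ meets the relative interior of $W\times H$.
The functional $(w,Z)\mapsto\langle w^*,w\rangle$ on $U^\circ$ is nonnegative on $U^\circ\cap(W\times H)$.
By the conic Farkas lemma, it extends to a linear functional that is nonnegative on $W\times H$.
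Such a functional has the form $\langle P,Z\rangle$ with $P\in H$.
\end{proof}

\section{Sketch-based relaxation of quadratic systems}\label{sec:qcqp}
In this section, we work in $\R^n$ and let $g_0(x)=1-|x|^2$.
Sect.~\ref{subsec:sketch} selects the branching directions, and Sect.~\ref{subsec:branch} defines the relaxation and bounds its covariances.
Sect.~\ref{subsec:round} deduces its accuracy.

\subsection{Families of sketches}\label{subsec:sketch}
A \emph{sketch} of length $D$ is a tuple $T$ of $D$ vectors in $\R^n$.
We set $G_T=\avg_{a\in T}aa^\top$.
When $D<n$, this matrix is far from the identity.
We only need it to be close to the identity relative to one matrix of bounded trace at a time.

\begin{definition}\label{def:iso}
A finite family $\fT$ of sketches is \emph{$\zeta$-isotropic} if, for each $X\in\Sym^n_+$ with $\tr X\le1$, some $T\in\fT$ satisfies
\begin{equation}\label{eq:iso}
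\|X^{1/2}(G_T-I)X^{1/2}\|\le\zeta,\qquad\langle G_T,X\rangle\le6.
\end{equation}
\end{definition}

\begin{lemma}\label{lem:frame}
Let $0<\eta\le1$ and $\beta=768/\eta$.
There are vectors $a_1,\dots,a_L\in\R^n$, where $L=O(n/\eta^2)$ is a perfect square, such that
\begin{equation}\label{eq:frame}
\Bigl\|\avg_ja_ja_j^\top-I\Bigr\|\le\eta,\qquad
\avg_j\bigl((a_j^\top v)^2-\beta\bigr)_+\le\eta\quad\text{for all unit vectors }v.
\end{equation}
There is also an explicit choice in which $L\le4n^2$ is a perfect square.
\end{lemma}

The proof uses standard estimates and is given in Appendix~\ref{apdx:frame}.

\begin{proposition}\label{prop:sketch}
For $0<\zeta\le1$, there is a $\zeta$-isotropic family of $O(n/\zeta^2)$ sketches of a common length $D\le(2/\zeta)^{O(1)}$.
There is an explicit such family with at most $4n^2$ members.
\end{proposition}
\begin{proof}
Apply Lemma~\ref{lem:frame} with $\eta=\zeta/18$.
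The Margulis--Gabber--Galil multigraph on $L$ vertices is $8$-regular, and its normalized adjacency matrix has norm at most $5\sqrt2/8<1$ on the vectors with sum zero~\cite[Sect.~8]{HLW2006}.
A power of this graph has degree $D\le(2/\zeta)^{O(1)}$ and norm at most $\eta/(2\beta)$ on those vectors.
For each vertex $i$, let $T_i$ consist of the $a_j$ with $j$ adjacent to $i$, counted with multiplicity.

Fix $X$, and let $\phi_j=X^{1/2}a_ja_j^\top X^{1/2}$.
Then $\|\phi_j\|_\F=a_j^\top Xa_j$.
Since $X$ is a convex combination of $0$ and rank-one projections, \eqref{eq:frame} and convexity give $\avg_j(\|\phi_j\|_\F-\beta)_+\le\eta$.
Write $\phi_j=\phi_j'+\phi_j''$, where $\phi_j''=\phi_j$ if $\|\phi_j\|_\F>2\beta$ and $\phi_j''=0$ otherwise.
Then $\|\phi_j'\|_\F\le2\beta$ and $\avg_j\|\phi_j''\|_\F\le2\eta$.
The spectral bound applied to each entry of $\phi'$, and the triangle inequality applied to $\phi''$, yield
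\[
\avg_i\Bigl\|\avg_{j\sim i}\phi_j'-\avg_j\phi_j'\Bigr\|_\F\le\eta,\qquad
\avg_i\Bigl\|\avg_{j\sim i}\phi_j''-\avg_j\phi_j''\Bigr\|_\F\le4\eta.
\]
Moreover, $\|\avg_j\phi_j-X\|\le\eta$.
Thus, the two quantities in \eqref{eq:iso} have averages at most $6\eta=\zeta/3$ and $1+\eta\le2$ over the $T_i$.
By Markov's inequality, each condition in \eqref{eq:iso} fails for at most one third of the vertices.
\end{proof}

\subsection{Branching inside one sketch}\label{subsec:branch}
Fix a positive integer $b$.
For $a\in\R^n$, let $\Pi(a)$ consist of the $2b^2+1$ quadratics
\[
\Bigl(a^\top x-\frac ib\Bigr)\Bigl(\frac{i+1}b-a^\top x\Bigr)\quad(i=-b^2,\dots,b^2-1),\qquad(a^\top x)^2-b^2.
\]
At every $x\in\R^n$, at least one of them is nonnegative.
For a finite set $\cG$ of quadratics containing $g_0$ and a sketch $T$, define
\begin{align*}
\cC_0(\cG;T)=\cC_0(\cG)&=\{Y\in\Sym_+^{n+1}\mid g[Y]\ge0\text{ for all }g\in\cG\},\\
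\cC_{s+1}(\cG;T)&=\bigcap_{a\in T}\ \sum_{p\in\Pi(a)}\cC_s(\cG\cup\{p\};T).
\end{align*}
By induction, $\cC_s(\cG;T)\subseteq\cC_0(\cG)$, and $\cC_s(\cG;T)$ contains $\hat x\hat x^\top$ whenever $g(x)\ge0$ for all $g\in\cG$.
Because $g_0\in\cG$, every nonzero element has $Y_{00}>0$, and every normalized element has $\tr X\le1$.

The first lemma states that branching makes the covariance small in the directions of $T$.

\begin{lemma}\label{lem:cond}
Let $T$ have length $D$, let $r\ge1$, and let $Y\in\cC_r(\cG;T)$ be normalized with $\langle G_T,X\rangle\le6$.
Then there is a normalized random matrix $Y'\in\cC_0(\cG)$, taking finitely many values, such that $\E Y'=Y$ and
\[
\E\|\Sigma'G_T^{1/2}\|_\F\le\sqrt{6/r}+7D/b.
\]
\end{lemma}
\begin{proof}
We first analyze one step.
For the moment, let $Y$ be any normalized element of a cone $\cC_{s+1}(\cG';T)$ with $\cG'\supseteq\cG$.
For each $a\in T$, decompose $Y$ according to the definition and normalize the nonzero summands.
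This gives a random $p\in\Pi(a)$ and a normalized random matrix $Y^a\in\cC_s(\cG'\cup\{p\};T)$ with mean $Y$.
Put $\delta=\mu^a-\mu$ and $e(a)=\E|\delta|^2$.
Then $\Sigma=\E\Sigma^a+\E\delta\delta^\top$, so $\E(a^\top\delta)^2\le a^\top Xa$.
The Cauchy--Schwarz inequality and $\|\Sigma^a\|\le1$ give
\[
|\Sigma a|\le\E\sqrt{a^\top\Sigma^aa}+\sqrt{e(a)\,a^\top Xa}.
\]
If $p$ is one of the interval quadratics, then $0\le p[Y^a]=p(\mu^a)-a^\top\Sigma^aa$, whence $a^\top\Sigma^aa\le1/(4b^2)$.
Otherwise, $a^\top X^aa\ge b^2$, whence $\sqrt{a^\top\Sigma^aa}\le a^\top X^aa/b$.
The first term is therefore at most $(1+a^\top Xa)/b$.

Let $\gamma=\langle G_T,X\rangle=\avg_{a\in T}a^\top Xa$ and $e=\max_{a\in T}e(a)$.
As $a^\top Xa\le D\gamma$ for each $a\in T$, we obtain
\begin{equation}\label{eq:step}
\|\Sigma G_T^{1/2}\|_\F=\Bigl(\avg_{a\in T}|\Sigma a|^2\Bigr)^{1/2}\le\sqrt{e\gamma}+\frac{1+D\gamma}b.
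\end{equation}

Now start from the matrix $Y_0=Y$ of the statement and take $r$ steps, each time using a direction that attains $e$.
This defines a martingale $Y_0,\dots,Y_r$ in $\cC_0(\cG)$.
Let $e_s$ and $\gamma_s$ be the above quantities at $Y_s$.
Orthogonality of martingale increments gives $\sum_{s<r}\E e_s=\E|\mu_r|^2-|\mu_0|^2\le1$.
Hence, $\E e_s\le1/r$ for some $s<r$.
Since $\E\gamma_s=\gamma_0\le6$, the expectation of \eqref{eq:step} proves the claim for $Y'=Y_s$.
\end{proof}

The matrix $\Sigma'$ depends on $T$ and may be large on the kernel of $G_T$.
However, an average of $\Sigma'$ over an event of probability $q$ is dominated by $X/q$, and $X$ is known before $T$ is chosen.
This leads to the key estimate.

\begin{lemma}\label{lem:pool}
Let $Y'\in\cC_0(\cG)$ be a normalized random matrix with mean $Y$, and suppose that $\|X^{1/2}(G_T-I)X^{1/2}\|\le\zeta$.
Let $\omega$ be a function of $Y'$ with at most $M$ values, and let $\bar\Sigma=\E[\Sigma'\mid\omega]$.
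Then
\[
\E\|\bar\Sigma\|_\F\le\E\|\Sigma'G_T^{1/2}\|_\F+\sqrt{\zeta M}.
\]
\end{lemma}
\begin{proof}
Consider a value of $\omega$ with probability $q>0$.
Since $q\bar\Sigma\preceq\E X'=X$, we can write $\bar\Sigma=X^{1/2}WX^{1/2}$ with $0\preceq W\preceq I/q$.
The matrix $H=WX^{1/2}$ satisfies $\|H\|_\F^2\le\tr(\bar\Sigma)/q\le1/q$.
Consequently,
\[
\|\bar\Sigma\|_\F^2-\|\bar\Sigma G_T^{1/2}\|_\F^2=\tr\bigl(H^\top X^{1/2}(I-G_T)X^{1/2}H\bigr)\le\zeta/q.
\]
Thus, $\|\bar\Sigma\|_\F\le\|\bar\Sigma G_T^{1/2}\|_\F+\sqrt{\zeta/q}$.
We multiply by $q$ and sum over the values of $\omega$.
Jensen's inequality bounds the first term, and $\sum\sqrt q\le\sqrt M$ bounds the second.
\end{proof}

\subsection{Accuracy and size of the relaxation}\label{subsec:round}
\begin{theorem}\label{thm:qcqp}
Let $k\ge1$ and $0<\eps\le1$, and let $g_1,\dots,g_k$ be quadratics on $\R^n$ with $\|g_i\|\le1$.
There is a convex cone $\cR\subseteq\cC_0(\{g_0,\dots,g_k\})$ with the following properties.
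\begin{enumerate}
\item[(i)] If $g_i(x)\ge0$ for $i=0,\dots,k$, then $\hat x\hat x^\top\in\cR$.
\item[(ii)] For every normalized $Y\in\cR$ and every quadratic $f$ with $\|f\|\le1$, there is $x\in\R^n$ such that $f(x)\le f[Y]+\eps$ and $g_i(x)\ge-\eps$ for $i=0,\dots,k$.
\item[(iii)] $\cR$ has a lift with at most $\exp(O(k^5\eps^{-8}\log(2k/\eps)))\,n$ blocks, each of order at most $n+1$.
\end{enumerate}
With the explicit sketches, the same holds with $n^2$ in place of $n$ in the number of blocks.
\end{theorem}
\begin{proof}
Set
\[
m=k+2,\quad\theta=\frac{\eps^2}{40m},\quad w=\frac{\theta^2}{30},\quad M=\lceil2/\theta\rceil^m,\quad\zeta=\frac{w^2}M.
\]
Take $\fT$ and $D$ from Proposition~\ref{prop:sketch}, and let $r=\lceil6/w^2\rceil$ and $b=\lceil7D/w\rceil$.
With $\cG=\{g_0,\dots,g_k\}$, define
\begin{equation}\label{eq:R}
\cR=\bigcap_{T\in\fT}\cC_r(\cG;T).
\end{equation}
Property (i) was noted in Sect.~\ref{subsec:branch}.
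Unfolding the recursion in \eqref{eq:R} gives at most $|\fT|(D(2b^2+1))^r$ cones of the form $\cC_0$.
Each needs one block of order $n+1$ and at most $k+1+r$ blocks of order one.
Since $r=O(k^4\eps^{-8})$ and $\log(Db/\zeta)=O(k\log(2k/\eps))$, property (iii) follows.

To prove (ii), choose $T\in\fT$ satisfying \eqref{eq:iso} for the block $X$ of $Y$, and take $Y'$ from Lemma~\ref{lem:cond}.
For each of the $m$ quadratics $p=g_0,\dots,g_k,f$, let $Q_p\in\Sym^n$ be the matrix of its homogeneous quadratic part.
The numbers $\langle Q_p,\Sigma'\rangle$ lie in $[-1,1]$.
Partition this range into $\lceil2/\theta\rceil$ intervals of length at most $\theta$, and let $\omega$ record the intervals containing these $m$ numbers.
For $\bar\Sigma=\E[\Sigma'\mid\omega]$, the convexity of the intervals and Lemmas~\ref{lem:cond} and~\ref{lem:pool} give
\begin{equation}\label{eq:pooled}
|\langle Q_p,\bar\Sigma-\Sigma'\rangle|\le\theta,\qquad\E\|\bar\Sigma\|_\F\le3w=\theta^2/10.
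\end{equation}

Given $Y'$, draw $x$ from the Gaussian distribution with mean $\mu'$ and covariance $\bar\Sigma$.
The conditional mean of $p(x)$ is $p[Y']+\langle Q_p,\bar\Sigma-\Sigma'\rangle$.
The vector $h=\nabla p(\mu')/2$ satisfies $|h|^2\le2$, because $\|p\|\le1$ and $|\mu'|\le1$.
Hence, the conditional variance is
\[
4h^\top\bar\Sigma h+2\tr(Q_p\bar\Sigma Q_p\bar\Sigma)\le8\|\bar\Sigma\|+2\|\bar\Sigma\|_\F^2\le10\|\bar\Sigma\|_\F.
\]
By \eqref{eq:pooled}, we have $\E|p(x)-p[Y']|\le2\theta$.

Let $\Omega$ be the event that $|p(x)-p[Y']|\le\eps/2$ for all $m$ quadratics.
Its complement has probability at most $4m\theta/\eps=\eps/10$.
The random variable $f[Y']-f[Y]$ has mean zero and absolute value at most $4$.
If it exceeded $\eps/2$ throughout $\Omega$, its mean would be at least $\frac9{10}\cdot\frac\eps2-4\cdot\frac\eps{10}>0$.
Thus, some outcome in $\Omega$ has $f[Y']\le f[Y]+\eps/2$.
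As $g_i[Y']\ge0$, the corresponding $x$ satisfies (ii).
\end{proof}

The order of the operations in \eqref{eq:R} is essential for (iii).
The intersection over $\fT$ is the only operation whose number of terms depends on $n$, and it is taken once, outside the recursion.

\section{Approximation hierarchies for copositive cones}\label{sec:cop}
We now apply Theorem~\ref{thm:qcqp} to symmetric cones.
Throughout this section, the explicit sketches may be used if the dimension factor in the number of blocks is squared.

\subsection{Symmetric cones of bounded rank}
For rotation-invariant sets, the error in the constraints can be removed.

\begin{proposition}\label{prop:invariant}
Let $S$ be a nonempty subset of the unit ball of $\R^n=\R^d\times\R^{n_1}\times\dots\times\R^{n_t}$ that is invariant under the orthogonal group of each factor $\R^{n_j}$.
For $0<\delta\le1$, there is a convex cone $\cR(S)\subseteq\Sym_+^{n+1}$ that contains $\hat x\hat x^\top$ for all $x\in S$ and satisfies
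\begin{equation}\label{eq:sound}
f[Y]\ge\Bigl(\inf_Sf-\delta\|f\|\Bigr)Y_{00}
\end{equation}
for all $Y\in\cR(S)$ and all quadratics $f$.
It has a lift with at most $\exp((2(d+t)/\delta)^{O(1)})\,n$ blocks of order at most $n+1$.
\end{proposition}
\begin{proof}
Write $x=(y,z_1,\dots,z_t)$ and $q(x)=(y,|z_1|^2,\dots,|z_t|^2)$.
Let $\eta=\delta^2/(75(d+t))$.
Divide $[-1,1]^{d+t}$ into $\lceil2/\eta\rceil^{d+t}$ equal closed cubes, and keep those that meet $q(S)$.
The condition that $q(x)$ lies in a cube $\prod_i[\alpha_i,\beta_i]$ is expressed by the $2(d+t)$ quadratics $(q_i-\alpha_i)/2$ and $(\beta_i-q_i)/2$, all of norm at most one.
Apply Theorem~\ref{thm:qcqp} to them with accuracy $\eta$, and let $\cR(S)$ be the sum of the resulting cones.

Only \eqref{eq:sound} remains to be checked.
We may assume that $\|f\|=1$ and that $Y$ is a normalized element of one summand.
Theorem~\ref{thm:qcqp} gives $x$ with $f(x)\le f[Y]+\eta$ and $\max_i|q_i(x)-q_i(x^\circ)|\le3\eta$ for some $x^\circ\in S$.
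By invariance, we may rotate each $z_j^\circ$ so that $|z_j-z_j^\circ|=\bigl||z_j|-|z_j^\circ|\bigr|\le\sqrt{3\eta}$.
Then $|x-x^\circ|^2\le3\eta(d+t)=(\delta/5)^2$.
It follows that
\[
f(x^\circ)\le f(x)+|\hat x-\hat x^\circ|\,|\hat x+\hat x^\circ|\le f[Y]+\eta+4\delta/5\le f[Y]+\delta.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:main}
Let $\K$ be a symmetric cone of dimension $n$ and rank $\rho$, and let $0<\eps\le1$.
Then $\COP(\K)$ has a closed $\eps$-approximation with a lift of at most
\[
\exp\bigl((2\rho/\eps)^{O(1)}\bigr)\,n
\]
blocks, each of order at most $n+1$.
\end{theorem}
\begin{proof}
Choose orthonormal coordinates $(y,z_1,\dots,z_t)$ on $\V$ in which the $z_j$ are proportional to the vector parts of the simple ideals of rank two.
By Sect.~\ref{subsec:eja}, Proposition~\ref{prop:invariant} applies to $S=\Delta$ with $d+t\le3\rho^2$.
Take $\delta=\eps/(6\rho)$, and let
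\[
\cK=\{A\mid A\text{ is a quadratic form and }A[Y]\ge0\text{ for all }Y\in\cR(\Delta)\}.
\]
This cone is closed and is contained in $\COP(\K)$.
It has the required lift by Lemma~\ref{lem:dual}.
For $A\in\COP(\K)$, the form $f=A+\eps\|A\|_\Delta J$ is at least $\eps\|A\|_\Delta$ on $\Delta$.
Lemma~\ref{lem:norm} gives $\|f\|\le6\rho\|A\|_\Delta$, so $f\in\cK$ by \eqref{eq:sound}.
\end{proof}

Let $\cK_{\mathrm{sk},r}(\K)$ be the sum of these cones for $\eps=1,1/2,\dots,1/r$.
We call this sequence the sketch-type hierarchy.

\begin{corollary}\label{cor:hierarchy}
The cones $\cK_{\mathrm{sk},r}(\K)$ are closed, increase with $r$, and lie in $\COP(\K)$.
Their union contains the interior of $\COP(\K)$.
Level $r$ and its dual have lifts of size at most $\exp((2\rho r)^{O(1)})\,n^2$.
\end{corollary}
\begin{proof}
A finite sum of closed convex subcones of a pointed closed convex cone is closed.
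An interior point of $\COP(\K)$ has the form $A+\lambda J$ with $A\in\COP(\K)$ and $\lambda>0$.
Every $\eps$-approximation contains $J$, so this point belongs to level $r$ when $r\ge\|A\|_\Delta/\lambda$.
The size bounds follow from Theorem~\ref{thm:main} and Lemma~\ref{lem:dual}.
\end{proof}

\subsection{Direct products of many factors}
For an orthant, the dP-type hierarchy has size polynomial in the rank at fixed accuracy.
The sampling argument behind this fact can be combined with Proposition~\ref{prop:invariant}.

\begin{theorem}\label{thm:many}
Suppose that $\V$ has $m$ simple ideals, each of rank at most $\rho_0$ and dimension at most $\nu$.
Let $0<\eps\le1$ and $s=\lceil2/\eps\rceil+1$.
Then $\COP(\K)$ has an $\eps$-approximation with a lift of at most
$m^s\exp((2\rho_0/\eps)^{O(1)})\,\nu$
blocks, each of order at most $s\nu+1$.
\end{theorem}
\begin{proof}
Let $\V_1,\dots,\V_m$ be the simple ideals, and let $\Delta_i=\Delta\cap\V_i$.
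For $I=(i_1,\dots,i_s)\in\{1,\dots,m\}^s$ and a quadratic form $A$ on $\V$, define a set and a form on the external product $\V_{i_1}\times\dots\times\V_{i_s}$ by
\[
S_I=\frac1{\sqrt s}(\Delta_{i_1}\times\dots\times\Delta_{i_s}),\qquad
A_I(y_1,\dots,y_s)=\frac1{s-1}\sum_{j\ne l}A(y_j,y_l).
\]
Proposition~\ref{prop:invariant} applies to $S_I$ with $d+t\le3s\rho_0^2$.
Take $\delta=\eps/(24\rho_0)$, and let $\cK$ consist of all $A$ such that $A_I[Y]\ge0$ for every $I$ and every $Y\in\cR(S_I)$.
Lemma~\ref{lem:dual} gives the required lift.

Let $x_j\in\Delta_{i_j}$ and $\bar x=\avg_jx_j$.
The value of $A_I$ at $(x_1,\dots,x_s)/\sqrt s$ is
\begin{equation}\label{eq:sample}
\avg_{j\ne l}A(x_j,x_l)=\frac{sA(\bar x)-\avg_jA(x_j)}{s-1}.
\end{equation}
Each $x\in\Delta$ is the mean of a random point of $\bigcup_i\Delta_i$.
For $s$ independent copies of this point, the left-hand side of \eqref{eq:sample} has mean $A(x)$.
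Therefore, $\cK\subseteq\COP(\K)$.

Next, let $A\in\COP(\K)$ and $f=A+\eps\|A\|_\Delta J$.
By \eqref{eq:sample}, we have $f_I\ge(\eps/2)\|A\|_\Delta$ on $S_I$.
Lemma~\ref{lem:norm}, applied to $\V_i+\V_{i'}$, gives $|f(y,y')|\le12\rho_0\|A\|_\Delta|y||y'|$ for $y\in\V_i$ and $y'\in\V_{i'}$.
As $\sum_{j\ne l}|y_j||y_l|\le(s-1)\sum_j|y_j|^2$, we obtain $\|f_I\|\le12\rho_0\|A\|_\Delta$.
Hence, $f\in\cK$ by \eqref{eq:sound}.
\end{proof}

The case $\rho_0=2$ covers the product of an orthant and any number of second-order cones.

\section{Lower bound for equivariant lifts}\label{sec:lower}
Throughout this section, let $\K=\Lor^{\nu_1}\times\Lor^{\nu_2}\times\K'$, where $\K'$ is a symmetric cone or is absent, and let $\nu=\min\{\nu_1,\nu_2\}\ge7$.
The group $\Gamma=\mathrm{SO}(\nu_1-1)\times\mathrm{SO}(\nu_2-1)$ rotates the vector parts of the first two factors.
It acts on forms by $(g\cdot A)(x)=A(g^{-1}x)$.

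\begin{definition}[cf.\ \cite{FSP2015,GPT2013}]
A lift $U$ of size $N$ of a cone of quadratic forms is \emph{equivariant} if there is a continuous representation $\pi\colon\Gamma\to\mathrm{GL}(\R^N)$ such that $(g\cdot A,\pi(g)Z\pi(g)^\top)\in U$ for all $(A,Z)\in U$ and $g\in\Gamma$.
\end{definition}

We show that an accurate equivariant lift must involve a large weight of $\pi$, and that a large weight forces $N$ to be large.
The passage from equivariant lifts to sums of squares follows \cite{FSP2015}.
Magnifying a neighborhood of a point until a non-SOS polynomial appears goes back to Scheiderer~\cite{Scheiderer2018} and Fawzi~\cite{Fawzi2021}.
It was combined with a Bernstein estimate in \cite{PPT2026} to obtain degree bounds for separable states.

\subsection{A local obstruction for two second-order cones}
Let $C=\{(h,r,w)\in\R\times\R\times\R^2\mid h,r\ge0,\ hr\ge|w|^2\}$, which is a linear image of $\Lor^4$.

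\begin{lemma}\label{lem:hard}
There is a quadratic form $B$, nonnegative on $C\times C$, such that
\[
F(u,v)=B\bigl((1,|u|^2,u),(1,|v|^2,v)\bigr)\qquad(u,v\in\R^2)
\]
is not SOS.
\end{lemma}
\begin{proof}
On $\R^6$ with coordinates $(h,s_1,s_2,t_1,t_2,t_3)$, consider
\begin{align*}
B_0&=s_1^2+s_2^2+t_1^2+t_2^2-4s_1t_3,\\
V_\delta&=\{hs_1=t_1t_2,\ hs_2=t_3^2+\delta^2(t_1^2+t_2^2)\}.
\end{align*}
On $V_0$, we have $B_0\ge2|s_1|(|s_2|+|h|)-4|s_1||t_3|\ge0$.
The part of $V_\delta$ with $h=1$ is parametrized by $t\in\R^3$.
For $\delta=0$, the restriction of $B_0$ to this part is
\[
t_1^2t_2^2+t_3^4+t_1^2+t_2^2-4t_1t_2t_3.
\]
This is a dehomogenization of the Choi--Lam quartic, which is not SOS~\cite{CL1977}.
Add a small positive multiple of the squared norm on $\R^6$ to $B_0$.
The resulting form $B_1$ is positive on $V_0\setminus\{0\}$, and its restriction is still not SOS because the SOS cone is closed.
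By compactness of the unit sphere and the same closedness, both properties persist on $V_\delta$ for a small $\delta>0$, which we fix.

Define an injective linear map $\iota\colon\R^6\to\R^4\times\R^4$ whose two components are
\[
(h_\pm,r_\pm,w_\pm)=\bigl(h,\ s_2\pm2\delta^2s_1,\ (t_3,\delta(t_1\pm t_2))\bigr).
\]
The equations of $V_\delta$ are equivalent to $h_\pm r_\pm=|w_\pm|^2$.
Choose a quadratic form $B_2$ with $B_2\circ\iota=B_1$.
Let $B_3$ be the squared distance to the range of $\iota$ plus $\sum_\pm(h_\pm r_\pm-|w_\pm|^2)$.
On $C\times C$, the form $B_3$ is nonnegative and vanishes only at points of $\iota(V_\delta)$.
At all such points except the origin, $B_2$ is positive.
By compactness, $B=B_2+\Lambda B_3$ is nonnegative on $C\times C$ for large $\Lambda$.
Substituting $u=w_+$ and $v=w_-$ in $F$ gives the non-SOS restriction of $B_1$.
\end{proof}

\begin{lemma}\label{lem:bernstein}
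Let $\varphi(s)=\sum_jc_je^{\mathrm{i}\lambda_js}$ be a finite sum with matrix coefficients and real frequencies $|\lambda_j|\le\omega$, where $0<\omega\le1$.
If $\|\varphi(s)\|_\F\le M(1+s^2)$ on $\R$, then $\|\varphi'''(s)\|_\F=O(M\omega)$ for $|s|\le1$.
\end{lemma}
\begin{proof}
Fix a Schwartz function $\chi$ with $\int\chi(t)e^{-\mathrm{i}\lambda t}\,dt=1$ for $|\lambda|\le1$.
Then $\varphi$ equals its convolution with $\omega\chi(\omega\,\cdot)$, so
$\varphi'''(s)=\omega^3\int\varphi(s-t/\omega)\chi'''(t)\,dt$.
For $|s|\le1$, we have $\|\varphi(s-t/\omega)\|_\F\le2M(1+|t|)^2/\omega^2$.
\end{proof}

\subsection{Weights and size of an equivariant lift}
Restrict the complexification of $\pi$ to $\mathrm{SO}(\nu_j-1)$.
Its weights with respect to the standard maximal torus are integer vectors of length $\lfloor(\nu_j-1)/2\rfloor$.
Let $\kappa(\pi)$ be the largest absolute value of a coordinate of such a weight, over $j=1,2$.

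\begin{proposition}\label{prop:weight}
There is an absolute constant $c>0$ such that every equivariant lift of an $\eps$-approximation of $\COP(\K)$ satisfies $\kappa(\pi)+1\ge c\,\eps^{-1/4}$.
\end{proposition}
\begin{proof}
Otherwise, there is a sequence of cones, accuracies, and equivariant lifts along which $(\kappa+1)\eps^{1/4}\to0$, where $\kappa=\kappa(\pi)$.
We omit the index of the sequence.
With $\sigma=\eps^{1/8}(\kappa+1)^{-1/2}$, we have
\begin{equation}\label{eq:scales}
(\kappa+1)\sigma\to0,\qquad\eps\sigma^{-4}\to0.
\end{equation}
The linear map
\[
\ell_\sigma(\tau,z)=\Bigl(\frac{\tau+z_1}2,\ \frac{2(\tau-z_1)}{\sigma^2},\ \frac{(z_2,z_3)}\sigma\Bigr)
\]
sends each $\Lor^{\nu_j}$ into $C$.
Thus, $A(x_1,x_2,x')=B(\ell_\sigma x_1,\ell_\sigma x_2)$ belongs to $\COP(\K)$, and $\|A\|_\Delta=O(\sigma^{-4})$.
Let $f=A+\eps\|A\|_\Delta J$, and choose $Z\succeq0$ with $(f,Z)\in U$.

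Let $x_0=((1,e_1),(1,e_1),0)\in\K$, where $e_1$ is the first coordinate vector.
Evaluation at $x_0$ is nonnegative on the approximation, so Lemma~\ref{lem:dual} represents it by some $P\succeq0$.
By equivariance, the pair $(g^{-1}\cdot f,\pi(g^{-1})Z\pi(g^{-1})^\top)$ lies in $U$.
Its matrix is positive semidefinite, so the pair lies in $U^\circ$.
Hence,
\begin{equation}\label{eq:sos}
f(gx_0)=\|P^{1/2}\pi(g^{-1})Z^{1/2}\|_\F^2\qquad(g\in\Gamma).
\end{equation}

For $u\in\R^2$, let $\tilde u=(0,u_1,u_2,0,\dots,0)$ and $\xi(u)=\tilde ue_1^\top-e_1\tilde u^\top$.
For $y=(u,v)\in\R^4$, put
\[
g(y)=\bigl(e^{\sigma\xi(u)},e^{\sigma\xi(v)}\bigr)\in\Gamma,\qquad
p(y)=P^{1/2}\pi(g(y)^{-1})Z^{1/2}.
\]
The image of the first component of $g(y)x_0$ under $\ell_\sigma$ is
\[
\Bigl(\frac{1+\cos(\sigma|u|)}2,\ \frac{2(1-\cos(\sigma|u|))}{\sigma^2},\ \frac{\sin(\sigma|u|)}{\sigma|u|}\,u\Bigr).
\]
This converges to $(1,|u|^2,u)$, and its three entries are bounded in norm by $1$, $|u|^2$, and $|u|$.
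The same holds for $v$, and $J(g(y)x_0)=16$.
By \eqref{eq:scales} and \eqref{eq:sos},
\begin{equation}\label{eq:limit}
\|p(y)\|_\F^2\to F(y),\qquad\|p(y)\|_\F=O(1+|y|^2),
\end{equation}
where the second bound is uniform along the sequence.

Let $p_2$ be the Taylor polynomial of degree two of $p$ at the origin, and fix $y=(u,v)$.
The matrix $\xi(u)$ generates a plane rotation with speed $|u|$, so it is conjugate to $|u|$ times a coordinate generator of the torus.
Since the two factors of $\Gamma$ commute, $s\mapsto p(sy)$ is a finite exponential sum with real frequencies of absolute value at most $\kappa\sigma(|u|+|v|)$.
This bound tends to zero.
Lemma~\ref{lem:bernstein}, \eqref{eq:limit}, and Taylor's formula give $\|p(y)-p_2(y)\|_\F\to0$.
Thus, the SOS polynomials $\|p_2\|_\F^2$, of degree at most four in four variables, converge pointwise to $F$.
They then converge coefficientwise, and $F$ is SOS.
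This contradicts Lemma~\ref{lem:hard}.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $\K=\Lor^{\nu_1}\times\Lor^{\nu_2}\times\K'$ and $\nu=\min\{\nu_1,\nu_2\}\ge7$.
With $c$ as in Proposition~\ref{prop:weight}, suppose that $d=\lfloor c\,\eps^{-1/4}\rfloor-2\ge1$.
Then every equivariant lift of an $\eps$-approximation of $\COP(\K)$ has size at least $(\nu/(3d))^d$.
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:weight}, $\kappa=\kappa(\pi)\ge d+1$.
Choose $j$ and an irreducible constituent for $\mathrm{SO}(\nu_j-1)$ that has a weight with a coordinate $\pm\kappa$.
Let $l=\lfloor(\nu_j-1)/2\rfloor$, so that $l\ge3$ and $l\ge\nu/3$.
The Weyl group contains all coordinate permutations and all even sign changes.
Averaging over the even sign changes of the other $l-1$ coordinates shows that the convex hull of the weights contains $\pm\kappa e_1,\dots,\pm\kappa e_l$.

Every point of this convex hull that differs from the highest weight by an element of the root lattice is a weight~\cite[Theorem~10.1]{Hall2015}.
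The root lattice contains all integer vectors with even coordinate sum.
Hence, for one of the values $\kappa'\in\{\kappa-1,\kappa\}$, every $\alpha\in\mathbb{N}^l$ with coordinate sum $\kappa'$ is a weight.
Therefore,
\[
N\ge\binom{l+\kappa'-1}{\kappa'}\ge\binom{l+d-1}d\ge\Bigl(\frac ld\Bigr)^d\ge\Bigl(\frac\nu{3d}\Bigr)^d.\qedhere
\]
\end{proof}

\section{Comparison with existing hierarchies}\label{sec:compare}
Consider the product of an orthant and $t$ copies of $\Lor^\nu$.
The NN-type hierarchy~\cite{NN2024} and the ZVP-type hierarchy~\cite{ZVP2006}, formed from the rotation-invariant inequalities of the cone as in \cite[Sect.~5]{NN2024}, have equivariant lifts.
Indeed, a rotation preserves their multipliers and the Jordan product, and it acts on the Gram matrices by congruence.
For $t=1$, the description of the dP-type hierarchy in \cite[Sect.~4.1.1]{NN2024} is also equivariant, because a rotation $g$ conjugates each block by $\operatorname{diag}(1,g)$.
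Table~\ref{tab:compare} collects the resulting bounds.

\begin{table}[ht]
\centering
\caption{Size needed for an $\eps$-approximation as $\nu\to\infty$, with the rank and a small $\eps$ fixed. Here $d=\lfloor c\,\eps^{-1/4}\rfloor-2$.}
\label{tab:compare}
\medskip
\begin{tabular}{lll}
\hline
Type & Second-order factors & Size\\
\hline
dP \cite{NN2024} & $t=1$ & $O(\nu)$\\
NN, ZVP, or any equivariant lift & $t\ge2$ & $\Omega(\nu^d)$\\
Sketch & any $t$ & $O(\nu^2)$\\
Sketch, explicit version & any $t$ & $O(\nu^3)$\\
\hline
\end{tabular}
\end{table}

By Example~\ref{ex:dP}, the semi-infinite dP-type cones are accurate for every $t$.
Theorem~\ref{thm:lower} shows that, for $t\ge2$, their levels cannot all have equivariant lifts of size polynomial in $\nu$ with a common exponent.
The restriction to one second-order cone in \cite{NN2024} is therefore inherent in descriptions of that kind.
When the accuracy improves slowly with the dimension, the gap becomes superpolynomial.

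\begin{corollary}
There is an absolute constant $\gamma>0$ with the following property.
For $\eps=(\log\nu)^{-\gamma}$ and $\nu\to\infty$, the cone $\COP(\Lor^\nu\times\Lor^\nu)$ has an $\eps$-approximation with a lift of size at most $\nu^{2+o(1)}$, whereas every equivariant lift of an $\eps$-approximation has size $\nu^{\Omega((\log\nu)^{\gamma/4})}$.
\end{corollary}
\begin{proof}
The rank is four.
For small $\gamma$, the factor $\exp((8/\eps)^{O(1)})$ in Theorem~\ref{thm:main} is $\nu^{o(1)}$.
In Theorem~\ref{thm:lower}, $d$ has order $(\log\nu)^{\gamma/4}$, and $\nu/(3d)\ge\sqrt\nu$ for large $\nu$.
\end{proof}

\section{Conclusion and open questions}\label{sec:conclusion}
For quadratic forms over symmetric cones of bounded rank, we obtained inner approximations of the COP cone whose size is quadratic in the dimension at every fixed accuracy.
We also proved that, with two large second-order factors, no equivariant lift achieves an exponent independent of the accuracy.

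The upper bounds are asymptotic.
The factors depending on $\rho$ and $\eps$ are far too large for direct computation, and we make no claim that they are optimal.
It would be useful to know whether a few sketches and a few rounds of branching already strengthen the standard relaxations in practice.

The optimal exponent of the dimension is also open.
An $\eps$-approximation is pointed and spans the space of quadratic forms, so a dimension count shows that each of its lifts has size at least $n$.
The exponent therefore lies between one and two.
We do not know whether linear size, which is possible for an orthant times one second-order cone, can be attained for two second-order cones.

\appendix
\section{Proof of Lemma~\ref{lem:frame}}\label{apdx:frame}
For the explicit choice, let $q$ be a power of two with $n<q\le2n$, and take distinct nonzero elements $\alpha_1,\dots,\alpha_n$ of the field $\mathbb{F}_q$.
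Use the $L=q^2$ vectors
\[
\bigl((-1)^{\operatorname{Tr}(s\alpha_i+t\alpha_i^3)}\bigr)_{i=1}^n\qquad(s,t\in\mathbb{F}_q),
\]
where $\operatorname{Tr}$ is the trace to $\mathbb{F}_2$.
The coordinates of a uniformly chosen vector are four-wise independent uniform signs~\cite{ABI1986}.
Hence, $\avg_ja_ja_j^\top=I$, and $\avg_j(a_j^\top v)^4\le3$ for unit $v$.
The inequality $(t^2-\beta)_+\le t^4/\beta$ gives \eqref{eq:frame}.

For the smaller family, let the $a_j$ be independent standard Gaussian vectors.
Take $L$ to be the least perfect square above $C_0n/\eta^2$, where $C_0$ is a large absolute constant.
We use the standard covariance, concentration, and covering estimates in \cite[Chaps.~4 and~5]{Vershynin2018}.
The first inequality in \eqref{eq:frame} holds with probability at least $0.9$.
Put $\theta=\sqrt\eta/8$ and $h=\sqrt3/\theta$, so that $\beta=4h^2$.
Define
\[
\Phi(v)=\Bigl(\avg_j\bigl(|a_j^\top v|-h\bigr)_+^2\Bigr)^{1/2}.
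\]
For a unit vector $v$, the inequality $(|t|-h)_+\le t^2/h$ gives $\E\Phi(v)\le\sqrt3/h=\theta$.
As a function of $(a_1,\dots,a_L)$, the value $\Phi(v)$ is $L^{-1/2}$-Lipschitz.
Thus, $\Phi(v)>2\theta$ has probability at most $e^{-L\theta^2/2}$.

The unit sphere has a $\theta$-net with at most $(3/\theta)^n$ points.
For large $C_0$, we therefore have $\Phi\le2\theta$ on this net with probability at least $0.9$.
When the first inequality in \eqref{eq:frame} holds, $\Phi$ is $2$-Lipschitz in $v$.
With probability at least $0.8$, both events occur, and then $\Phi\le4\theta$ on the whole sphere.
Finally, $(t^2-4h^2)_+\le4(|t|-h)_+^2$ bounds the second quantity in \eqref{eq:frame} by $64\theta^2=\eta$.
\qed

\end{document}
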